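\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\I{\mathcal{I}}
\def\x{\bm{x}}
\def\bt{\bm{\theta}}
\def\bT{\bm{\Theta}}
\def\bS{\mathbf{S}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}
\def\rl{\rho^{LUS}_\gamma}
\def\ro{\rho^{*}_\gamma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Exact Approximation Ratio of Local Uncertainty Sampling\\
for Multi-Class Logistic Models with Intercepts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local uncertainty sampling (LUS) selects a subsample on which a $K$-class logistic model can be fitted with at most $\gamma$ times the full-data asymptotic variance in every direction. It sees the features only through the class probabilities, so one may expect a rule designed for the problem at hand to need far fewer points. In this paper, we determine the largest possible saving, for correctly specified models with intercepts fitted by conditional maximum likelihood, for every $K\ge2$ and $\gamma>1$. It is a factor of exactly $2(K-1)/K$ when $\gamma$ exceeds an explicit threshold $\gamma_K\le2$. Below the threshold it is larger, and it diverges like $(\gamma-1)^{-1/2}$. For linear models whose features are unbounded in every direction, we show that the best sampling rate as $\gamma\to\infty$ is given by the Max-Cut semidefinite program of a graph on the classes. For linear models with $m$ independent Gaussian noise features, our lower bound on the subsample size extends, up to a factor $1+O(m^{-1/2})$, to all regular estimators and to adaptive one-pass rules that forget the rejected points.
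\end{abstract}

\section{Introduction}

When a labeled dataset is too large to be fitted directly, one can accept each point with a probability that depends on its features and its label, and fit the accepted points only. In an accurate classification problem most labels are unsurprising, and a small subsample can retain much of the information. A basic question is how small it can be.

For two classes, the local case-control (LCC) sampling of \cite{fithian} accepts a point with probability equal to its absolute residual, and doubles the asymptotic variance when the model is correct. \emph{Local uncertainty sampling} (LUS), due to Han, Tan, Yang and Zhang \cite{han}, handles any number $K$ of classes and any variance target $\gamma\ge1$. Its covariance matrix is at most $\gamma$ times that of the full-sample maximum likelihood estimator (MLE), and in expectation it never keeps more points than uniform sampling needs for the same guarantee. The analysis in \cite{han} does not say how LUS compares with the best rule for the given problem. There appears to be much room, because LUS ignores leverage and does not trade information between different regions of the feature space.

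A large body of work optimizes the acceptance probabilities for a scalar criterion, such as the trace of the variance of an inverse probability weighted estimator \cite{wzm,yao,wzw,imberg}. The closest result to ours is Proposition 3 of \cite{shen}, which shows that the binary LCC probabilities minimize the variance of the weighted estimator in one particular direction. For a fixed acceptance function, \cite{wangkim} showed that the conditional MLE used by LUS is the most efficient within a class of estimating equations that includes the weighted ones. Lower bounds for weighted estimators therefore do not settle our question. Indeed, for selection without labels, weighting can lose an unbounded factor \cite{kolossov}.

In this paper, we keep the matrix criterion of \cite{han} and compare LUS with the best acceptance function for the same model and the same distribution. The competing rule may know this distribution and use the features in any way. Throughout, the model is correctly specified, has an intercept for each class, and stays fixed as the sample size grows. Our contributions are the following:
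\begin{itemize}
\item we compute the worst-case ratio of the two subsample sizes for all $K\ge2$ and $\gamma>1$. For $\gamma\ge2$ it equals $2(K-1)/K$, so no acceptance function halves the LUS subsample on any such problem. As $\gamma\downarrow1$ it grows like $\frac{K-1}{2K}(\gamma-1)^{-1/2}$, and an unbounded gap already occurs for two well separated Gaussian classes;
\item we bound the best sampling rate from below by the Max-Cut semidefinite program of the class confusion graph. The bound is attained as $\gamma\to\infty$ in linear models whose features are unbounded in every direction;
\item we show that, in linear models with many independent Gaussian noise features, essentially the same ratio limits every regular estimator and every one-pass rule that adapts to the points it has kept.
\end{itemize}

\section{Preliminaries of Local Uncertainty Sampling}

We observe $n$ independent points $(\x,y)\in\R^d\times\{1,\ldots,K\}$ from a distribution $\D$ with class probabilities $p(\x)=(p_1(\x),\ldots,p_K(\x))^\top$. The model is
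\[
\log\frac{p_k(\x)}{p_K(\x)}=f(\x,\bt_k)=b_k+f_0(\x,\bm\omega_k),\qquad \bt_k=(b_k,\bm\omega_k),\quad k=1,\ldots,K-1,
\]
with true parameter $\bT^0$. Let $\bm\nabla$ be the block diagonal matrix formed by the gradients $\nabla_{\bt_k}f(\x,\bt_k^0)$. We call the model and $\D$ together an \emph{instance} if these gradients are square integrable and the Fisher information is nonsingular. The instance is \emph{linear} if $f_0(\x,\bm\omega)=\bm\omega^\top\x$.

For a nonnegative vector $w\in\R^K$, write $|w|=\sum_kw_k$ and
\[
\bS(w)=\diag(w)-\frac{ww^\top}{|w|},\qquad T(w)=\tr\bS(w),
\]
with $\bS(0)=0$. Let $\bS_-(w)$ be $\bS(w)$ without its last row and column. For $w\ne0$ and $\beta\in\R^K$,
\begin{equation}\label{eq:form}
\beta^\top\bS(w)\beta=\min_{c\in\R}\sum_kw_k(\beta_k-c)^2=\frac1{|w|}\sum_{j<k}w_jw_k(\beta_j-\beta_k)^2 .
\end{equation}

Suppose that each point is kept independently with probability $a(\x,y)\in[0,1]$, and set $w_k(\x)=a(\x,k)p_k(\x)$. The conditional MLE maximizes the likelihood of the kept labels given their features and their acceptance. Its information matrix is
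\[
\I(a)=\E\,\bm\nabla\bS_-(w(\x))\bm\nabla^\top .
\]
Under the usual regularity conditions, it is asymptotically normal with variance $\I(a)^{-1}/n$; see \cite[Theorem 4.1]{han} and \cite[Theorem 1]{wangkim}. In particular, the full-sample variance is $\mathcal V_{full}=\I(1)^{-1}$.

Fix $\gamma>1$. We use the notation
\[
\kappa=\frac K{K-1},\qquad \eta=1-\frac1\gamma,\qquad \eps(p)=1-\max_kp_k,\qquad q=\max(1/2,p_1,\ldots,p_K).
\]
LUS accepts a label $k$ with $p_k=q$ with probability $(1-q)/(\gamma-\max(q,\gamma/2))$, and any other label with probability $\min(1,2q/\gamma)$. By Theorem 4.2 of \cite{han} and its proof, this rule satisfies
\begin{equation}\label{eq:pointwise}
\bS(w(\x))\succeq\bS(p(\x))/\gamma\quad\text{for every }\x,
\end{equation}
and its sampling rate is $\rl=\E\,\ell(\eps(p(\x)))$, where
\begin{equation}\label{eq:ell}
\ell(\eps)=
\begin{cases}
\eps/(\eta+\eps/\gamma), & \eps\le1-\gamma/2,\\
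4\eps(1-\eps)/\gamma, & 1-\gamma/2\le\eps\le1/2,\\
1/\gamma, & \eps\ge1/2.
\end{cases}
\end{equation}
In practice $p$ is replaced by a consistent pilot estimate, which leaves the asymptotic variance unchanged \cite[Corollary 4.1]{han}. We evaluate all rules at the true distribution.

\section{The Optimal Sampling Rate}

We call an acceptance function \emph{feasible} if $\I(a)\succeq\I(1)/\gamma$, that is, if its asymptotic variance is at most $\gamma\mathcal V_{full}$. The optimal rate of an instance is
\[
\ro=\inf\{\E\,a(\x,y):\ a\text{ is feasible}\}.
\]
LUS is feasible by Eq.~\eqref{eq:pointwise}, so $\rl/\ro\ge1$. This ratio is the factor by which LUS can be improved on the instance.

The block of $\I(a)$ that belongs to the intercepts is $\E\,\bS_-(w)$. Since $\bS(w)\one=0$, every feasible rule satisfies
\begin{equation}\label{eq:average}
\E\,\bS(w(\x))\succeq\E\,\bS(p(\x))/\gamma .
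\end{equation}
Thus a competitor must meet on average the condition that LUS meets at each point. Our task is to find how much averaging can save, and whether this saving survives the constraints on the remaining parameters.

The intercepts cannot simply be dropped. In a linear model without them, points at $\x=0$ carry no information, yet LUS keeps a fraction $1/\gamma$ of them. A large atom at the origin then makes the ratio arbitrarily large.

\section{Asymptotic Analysis}

This section states the main results. Their proofs are in Appendix~\ref{app}.

\subsection{The Worst-Case Ratio}

Define
\[
\gamma_K=\frac{2+\kappa+\sqrt{\kappa^2-2\kappa+4}}3,\qquad g=\frac{\gamma}{2\kappa}-\eta,
\]
and
\begin{equation}\label{eq:R}
R(K,\gamma)=
\begin{cases}
\dfrac{2(K-1)}K, & \gamma\ge\gamma_K,\\[2ex]
\dfrac12+g+\sqrt{\Big(\dfrac12+g\Big)^2+\dfrac{g^2}{\gamma-1}}, & 1<\gamma<\gamma_K.
\end{cases}
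\end{equation}
The threshold $\gamma_K$ decreases from $2$ at $K=2$ to $1+1/\sqrt3$ as $K\to\infty$.

\begin{thm}[Exact Approximation Ratio]\label{thm:ratio}
Let $K\ge2$ and $\gamma>1$. Then the following holds:
\begin{enumerate}
\item[(1)] every $K$-class instance satisfies $\rl\le R(K,\gamma)\,\ro$;
\item[(2)] for every $R'<R(K,\gamma)$, there is a linear $K$-class instance, with finitely supported features in $\R^{K-1}$, such that $\rl>R'\ro$.
\end{enumerate}
\end{thm}

Part (1) does not depend on the dimension, on the feature distribution or on $f_0$. For $\gamma\ge2$, it says that LUS is exactly optimal for two classes, and that at most a quarter of its subsample can be saved for three classes. Table~\ref{tb} gives further values. Small values of $\gamma$ are of practical interest: the MNIST experiment in \cite{han} uses $\gamma\le1.04$.

\begin{table}[ht]
\centering
\caption{The largest possible improvement $R(K,\gamma)$ over LUS, computed from Eq.~\eqref{eq:R}.}\label{tb}
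\begin{tabular}{c|c|ccccc}
\toprule
$K$ & $\gamma_K$ & $\gamma=1.01$ & $\gamma=1.04$ & $\gamma=1.1$ & $\gamma=1.5$ & $\gamma\ge\gamma_K$\\
\midrule
2 & 2.00 & 3.28 & 2.04 & 1.58 & 1.09 & 1.00\\
3 & 1.77 & 4.20 & 2.55 & 1.94 & 1.37 & 1.33\\
10 & 1.62 & 5.49 & 3.27 & 2.47 & 1.81 & 1.80\\
\bottomrule
\end{tabular}
\end{table}

The two branches of Eq.~\eqref{eq:R} have different causes. For $\gamma\ge2$, LUS gives half of its local subsample to the locally dominant class. If the classes take turns being dominant, a share of $1/K$ suffices, and this saves the factor $2(K-1)/K$. Below $\gamma_K$, a second trade becomes profitable. One keeps every point whose class is completely uncertain, and spends the surplus information on keeping fewer easy points. The theorem shows that no further effect can increase the ratio. The instances in part (2) are artificial and have extreme conditional imbalance. Section~\ref{sec:ex} shows that both trades also occur with Gaussian data.

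\subsection{The Confusion Graph and Max-Cut}

We next ask what determines the optimal rate of a given instance. Define the \emph{confusion graph} on the $K$ classes by giving the edge $\{j,k\}$ the weight $\E\,p_j(\x)p_k(\x)$. By Eq.~\eqref{eq:form}, its Laplacian is $\mathbf L=\E\,\bS(p(\x))$. Let
\begin{equation}\label{eq:sdp}
\Gamma=\max_{\|v_1\|=\cdots=\|v_K\|=1}\ \sum_{j<k}\E[p_jp_k]\,\|v_j-v_k\|^2
=\min\Big\{\sum_k\lambda_k:\ \diag(\lambda)\succeq\mathbf L\Big\},
\end{equation}
where $v_k\in\R^K$. The equality is semidefinite duality, both programs being strictly feasible. The number $\Gamma/4$ is the value of the standard relaxation of Max-Cut \cite{delorme,gw}. Laplacians were used earlier to study $D$-optimal designs for discrete choice models \cite{rottger}.

\begin{thm}[Max-Cut Formula]\label{thm:cut}
The following holds:
\begin{enumerate}
\item[(1)] every instance satisfies $\ro\ge\Gamma/\gamma$ for all $\gamma>1$;
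\item[(2)] if the instance is linear and there is no $\bm\omega\ne0$ for which $\bm\omega^\top\x$ is essentially bounded, then $\lim_{\gamma\to\infty}\gamma\ro=\Gamma$.
\end{enumerate}
\end{thm}

The dual solution in Eq.~\eqref{eq:sdp} has a direct meaning. The rule constructed for part (2) keeps about $n\lambda_k/\gamma$ points of class $k$, and gives the subsample the same class proportions $\lambda/|\lambda|$ at every $\x$. We do not claim a rate of convergence in $\gamma$.

Part (1) also identifies multi-class problems on which LUS cannot be improved at all. Suppose that $p_1(\x)\ge1/2$ for all $\x$, as when one normal class dominates several rare ones everywhere. Taking $v_k=-v_1$ for all $k\ne1$ gives $\Gamma\ge4\E\,q(1-q)$. Hence $\ro=\rl$ for every $\gamma\ge2$.

\subsection{Adaptive Sampling and Other Estimators}

So far, the acceptance function has been fixed and the estimator has been the conditional MLE. A general method could update its rule during the scan, and could also draw information from the number and positions of the rejected points.

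A \emph{one-pass procedure} keeps the $i$-th point with probability $a_i(\x_i,y_i)$. Its record consists of $n$, an independent random seed, and the kept points with their positions. The function $a_i$ may depend on the record before step $i$, and the estimator $\hat\bT$ is any function of the final record. A pilot stage is a special case. Some restriction on the use of rejected points is needed, since one Newton step on the full data already attains $\mathcal V_{full}$.

To exclude estimators that simply output $\bT^0$, we impose the usual local regularity \cite{vdv}. Consider any function $h$, including $h=0$, for which the distributions $d\D_s\propto e^{sh}d\D$ exist for small $|s|$ and follow the logistic model with parameter $\bT^0+s\bm\vartheta$. The feature distribution may change with $s$. The procedure is \emph{regular with variance $\mathcal V$} if, for each such $h$,
\[
\sqrt n(\hat\bT-\bT^0)\xrightarrow{d}\mathcal N(\bm\vartheta,\mathcal V)\quad\text{when the data are drawn from }\D_{1/\sqrt n}.
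\]

\begin{thm}[General Lower Bound]\label{thm:general}
Consider a linear instance with $\x=(\x',\bm\xi)$, where $\bm\xi\sim\mathcal N(0,\mathbf I_m)$ is independent of $(\x',y)$. Suppose that a one-pass procedure is regular with variance $\mathcal V\preceq\gamma\mathcal V_{full}$, and that its subsample size satisfies $\limsup_n\E_\D\,n_{Sub}/n\le\rho$ for some $\rho\in(0,1]$. Then
\[
\rho\left(1+2\sqrt{\frac{\log(1/\rho)}m}+\frac{2\log(1/\rho)+8/\eta}m\right)\ \ge\ \frac{\rl}{R(K,\gamma)} .
\]
\end{thm}

After an affine change of coordinates, Gaussian classes with a common nonsingular covariance satisfy the assumption with $m=d-K+1$ when $d\ge K$. The simulations in \cite{han} are of this kind. The proof perturbs only the coefficients of $\bm\xi$, so here the obstruction does not come from estimating the intercepts.

The constant is sharp as $m\to\infty$. Indeed, append $\bm\xi$ to an instance from Theorem~\ref{thm:ratio}(2) and use a feasible rule that ignores it. The information matrix gains the diagonal block $\E\,\bS_-(w)\otimes\mathbf I_m$, so the rule remains feasible by Eq.~\eqref{eq:average}. Its conditional MLE is regular by Le Cam's third lemma.

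\section{Examples}\label{sec:ex}

\subsection{Gaussian Features and Large $\gamma$}

The factor $2(K-1)/K$ is approached in a simple symmetric model.

\begin{prop}\label{prop:sym}
Consider the linear instance with $\x\sim\mathcal N(0,\mathbf I_K)$ and $p_k(\x)\propto e^{\sigma x_k}$. Then
\[
\lim_{\sigma\to\infty}\lim_{\gamma\to\infty}\frac{\rl}{\ro}=\frac{2(K-1)}K .
\]
\end{prop}

\subsection{Two Gaussian Classes and $\gamma$ Close to One}

Although LUS is optimal for binary problems when $\gamma\ge2$, it can lose a polynomial factor near $\gamma=1$.

\begin{prop}\label{prop:two}
There are absolute constants $c,\eta_0>0$ with the following property. Consider the linear instance with two equally likely classes $\mathcal N(\pm\Delta e_1/2,\mathbf I_d)$. If $\eta=1-1/\gamma\le\eta_0$ and $\Delta\ge\log(1/\eta)$, then
\[
\frac{\rl}{\ro}\ge c\,\eta^{-1/6}\big(\log(1/\eta)\big)^{-2/3}.
\]
\end{prop}

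The better rule keeps every point whose label is the less likely one. It keeps each other point with probability $\min(1,e^{\tau-|s|})$, where $s$ is the log-odds and $\tau\approx\frac23\log(1/\eta)$. This has essentially the shape of the enlarged LCC rule in \cite[Section 3.3]{fithian}, and the gain comes from the choice of threshold. LUS behaves like the choice $\tau=\log(1/\eta)$.

\section{Conclusion}

We determined how far local uncertainty sampling can be improved under its own criterion, in correctly specified models with intercepts. When the variance may at least double, less than a factor of two can be saved. When nearly full efficiency is required, enforcing the variance target separately at each feature value can be costly, and the worst-case loss is of order $(\gamma-1)^{-1/2}$.

Several questions remain. Our results are asymptotic in $n$ and do not cover misspecified models. Theorem~\ref{thm:general} is sharp only when there are many noise features, and we do not know the exact ratio against all regular estimators in low dimension. It would also be useful to know how large a pilot sample is needed to learn a rule whose rate is close to $\ro$.

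\begin{thebibliography}{99}

\bibitem{fithian}
W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Annals of Statistics}, 42(5):1693--1724, 2014.

\bibitem{han}
L. Han, K. M. Tan, T. Yang, and T. Zhang. Local uncertainty sampling for large-scale multiclass logistic regression. \emph{Annals of Statistics}, 48(3):1770--1788, 2020. Theorem numbers refer to arXiv:1604.08098.

\bibitem{wzm}
H. Wang, R. Zhu, and P. Ma. Optimal subsampling for large sample logistic regression. \emph{Journal of the American Statistical Association}, 113:829--844, 2018.

\bibitem{yao}
Y. Yao and H. Wang. Optimal subsampling for softmax regression. \emph{Statistical Papers}, 60, 2019.

\bibitem{wzw}
H. Wang, A. Zhang, and C. Wang. Nonuniform negative sampling and log odds correction with rare events data. In \emph{Advances in Neural Information Processing Systems}, 2021.

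\bibitem{imberg}
H. Imberg, M. Axelson-Fisk, and J. Jonasson. Optimal subsampling designs. arXiv:2304.03019, 2023.

\bibitem{shen}
X. Shen, K. Chen, and W. Yu. Surprise sampling: improving and extending the local case-control sampling. arXiv:2007.02633, 2020.

\bibitem{wangkim}
H. Wang and J. K. Kim. Maximum sampled conditional likelihood for informative subsampling. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2011.05988.

\bibitem{kolossov}
G. Kolossov, A. Montanari, and P. Tandon. Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563, 2023.

\bibitem{delorme}
C. Delorme and S. Poljak. Laplacian eigenvalues and the maximum cut problem. \emph{Mathematical Programming}, 62:557--574, 1993.

\bibitem{gw}
M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM}, 42(6):1115--1145, 1995.

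\bibitem{rottger}
F. R\"ottger, T. Kahle, and R. Schwabe. Optimal designs for discrete choice models via graph Laplacians. arXiv:2208.08926, 2022.

\bibitem{vdv}
A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{puk}
F. Pukelsheim. \emph{Optimal Design of Experiments}. Wiley, 1993.

\bibitem{lm}
B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28(5):1302--1338, 2000.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

Throughout, $\alpha=1/R(K,\gamma)$. We begin with two lemmas. The first gives another description of $\alpha$.

\begin{lem}\label{lem:t}
Let $1<\gamma<2$, $A(t)=2\kappa t(1-t)$ and $B(t)=\gamma(1-t^2/\eta)$. There is $t\in(\eta,1/2]$ such that $A(t)=\alpha\le B(t)$, and $B(t)=\alpha$ if $t<1/2$.
\end{lem}

\begin{proof}
The inequality $B(1/2)\ge A(1/2)=\kappa/2$ is equivalent to $3\gamma^2-(4+2\kappa)\gamma+2\kappa\ge0$. This quadratic is negative at $\gamma=1$, and its larger root is $\gamma_K$. Hence we can take $t=1/2$ when $\gamma\ge\gamma_K$.

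Let $\gamma<\gamma_K$. Since $A(\eta)<1=B(\eta)$, there is $t\in(\eta,1/2)$ with $A(t)=B(t)=:\alpha'>0$. These two equations give
\[
t^2=\eta(1-\alpha'/\gamma),\qquad t=t^2+\frac{\alpha'}{2\kappa}=\eta+\frac{\alpha'g}\gamma .
\]
Eliminating $t$ yields $(\gamma-1+\alpha'g)^2=(\gamma-1)(\gamma-\alpha')$. Thus $1/\alpha'$ is the positive root of $z^2-(1+2g)z-g^2/(\gamma-1)$, which is $R(K,\gamma)$.
\end{proof}

From now on, set $r=t/\eta$ with this $t$ if $\gamma<2$, and $r=1$ if $\gamma\ge2$. In both cases $1\le r^2\le1/\eta$; for $\gamma<2$ the upper bound follows from $B(t)>0$. The next lemma is a Lagrangian certificate, of the kind used in optimal design \cite{puk}.

\begin{lem}\label{lem:key}
For every probability vector $p$ and every $w$ with $0\le w\le p$,
\begin{equation}\label{eq:key}
|w|-\kappa r^2\big(T(w)-T(p)/\gamma\big)\ \ge\ \alpha\,\ell(\eps(p)).
\end{equation}
\end{lem}

\begin{proof}
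(1) Let $\gamma\ge2$, so that $r=1$, $\alpha=\kappa/2$ and $\ell=4q(1-q)/\gamma$. The Cauchy--Schwarz inequality gives $\kappa T(w)\le|w|$. Moreover, $\sum_kp_k^2\le q^2+(1-q)^2$: this is clear if $\max_kp_k\ge1/2$, and otherwise $\sum_kp_k^2\le\max_kp_k<1/2$. Hence $T(p)\ge2q(1-q)$, and Eq.~\eqref{eq:key} follows.

\medskip\noindent
(2) Let $\gamma<2$ and $\eps_0=1-\gamma/2$. By Eq.~\eqref{eq:ell}, each of the three pieces of $\ell(\eps)/\eps$ is convex. At $\eps_0$ and at $1/2$, the adjacent pieces have the same value and the same slope $-4/\gamma$. Hence $\ell$ is continuously differentiable, and $\ell(\eps)/\eps$ is convex with limit $1/\eta$ at zero. Also, $\ell$ is nondecreasing and at most $1/\gamma$.

(2.1) We claim that
\begin{equation}\label{eq:slope}
\alpha\,\ell'(\eps)\le2\kappa r^2(1-2\eps)_+/\gamma .
\end{equation}
For $\eps\ge\eps_0$, we have $\ell'(\eps)=4(1-2\eps)_+/\gamma$, and the claim follows from $\alpha\le\kappa/2$ and $r\ge1$. On $[0,\eps_0]$, the function $\ell'(\eps)=\eta/(\eta+\eps/\gamma)^2$ is convex and the right side is affine. It remains to check $\eps=0$, where
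\[
\alpha/\eta=2\kappa r(1-t)\le2\kappa r^2(1-\eta)=2\kappa r^2/\gamma .
\]

(2.2) Label the classes so that $p_1$ is the largest coordinate. Keep $w$ fixed, and move mass at unit speed from some $p_j$ with $j\ge2$ to $p_1$. Then $T(p)$ decreases at rate $2(p_1-p_j)\ge2(1-2\eps)_+$, while $\ell(\eps(p))$ decreases at rate $\ell'(\eps)$. By Eq.~\eqref{eq:slope}, the left side of Eq.~\eqref{eq:key} decreases at least as fast as the right side. It therefore suffices to treat the case $p_k=w_k$ for all $k\ge2$.

(2.3) In this case, the claim is trivial if $\eps=0$. Otherwise, put $s=|w|\in(0,1]$ and $\zeta=\eps^2+\sum_{k\ge2}p_k^2\ge\kappa\eps^2$. Then $T(w)=2\eps-\zeta/s$ and $T(p)=2\eps-\zeta$. With $u=\kappa r\eps$, the left side of Eq.~\eqref{eq:key} equals
\[
F=s-2\kappa r^2\eta\eps+\kappa r^2\zeta\Big(\frac1s-\frac1\gamma\Big)
\ \ge\ s+\frac{u^2}s-\frac{u^2}\gamma-2tu .
\]
If $u\ge1$, then $s+u^2/s\ge1+u^2$, so that $F\ge1+\eta u^2-2tu$. This suffices, because
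\begin{equation}\label{eq:end}
1+\eta u^2-2tu\ge1-t^2/\eta=B(t)/\gamma\ge\alpha/\gamma\ge\alpha\,\ell(\eps).
\end{equation}
If $u\le1$, then $s+u^2/s\ge2u$ gives
\[
F/\eps\ge\kappa r\,(2-2t-\kappa r\eps/\gamma).
\]
The right side is affine in $\eps\in[0,1/(\kappa r)]$. It dominates the convex function $\alpha\ell(\eps)/\eps$ at both ends of this interval: at zero both equal $\alpha/\eta$, and at $u=1$ this is Eq.~\eqref{eq:end}. Hence it dominates it on the whole interval.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ratio}}

\begin{proof}
(1) For a feasible rule, the trace of Eq.~\eqref{eq:average} gives $\E\,T(w)\ge\E\,T(p)/\gamma$. Taking expectations in Lemma~\ref{lem:key}, we obtain $\E\,a=\E|w|\ge\alpha\rl$.

\medskip\noindent
(2) Take the linear model on $\R^{K-1}$ whose true log-odds are the coordinates of $\x$. Every positive probability vector equals $p(\x)$ for exactly one $\x$. Feasibility and the ratio of two sampling rates do not change when the feature measure is rescaled. We may therefore construct a finite measure and normalize it at the end.

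A direction in the parameter space is a pair $(b,W)$ consisting of a vector of intercepts and a matrix of slopes. Put $\beta(\x)=(b+W\x,0)\in\R^K$ and
\[
Q_\nu(b,W)=\int\beta^\top\big(\bS(w)-\bS(p)/\gamma\big)\beta\,d\nu .
\]
A rule is feasible for $\nu$ exactly when $Q_\nu\ge0$. We first handle the intercepts and then the slopes.

(2.1) Fix a small $\eps>0$. Let $p^{(j)}$ have $j$-th coordinate $1-\eps$ and all other coordinates $\eps/(K-1)$, so that $T(p^{(j)})=2\eps-\kappa\eps^2<2\eps$. Let $\nu_0$ put mass $1/K$ on each of the corresponding $K$ points.

If $\gamma\ge2$, use $w=\frac{2\eps}{\gamma(K-1)}\one\le p^{(j)}$. Then $T(w)=2\eps/\gamma>T(p^{(j)})/\gamma$. The cost $\int|w|\,d\nu_0$ of this rule is $2\kappa\eps/\gamma$, and that of LUS is $4\eps(1-\eps)/\gamma$. Their ratio tends to $\kappa/2=\alpha$ as $\eps\to0$.

If $\gamma<2$, add to $\nu_0$ the mass $\mu\eps$ at $\x=0$, where $\mu=\kappa(1-2t)/t\ge0$. At this point $p=\one/K$. We keep everything there, so that $\kappa T(w)=\kappa T(p)=1$. At $p^{(j)}$, we keep all labels other than $j$ and set $w_j=(\kappa r-1)\eps$, which is at most $1-\eps$ for small $\eps$. Then $|w|=\kappa r\eps$ and $T(w)=\eps(2-1/r)$. It follows that
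\[
\kappa\int\big(T(w)-T(p)/\gamma\big)d\nu_0>\eps\big(\kappa(2\eta-1/r)+\mu\eta\big)=0 .
\]
The cost of this rule is $\eps(\kappa r+\mu)$, and that of LUS is $\eps(1/\eta+\mu/\gamma+o(1))$. Since $\mu t^2/\eta=\kappa r(1-2t)$, we have
\[
\kappa r+\mu=\frac{A(t)}\eta+\frac{\mu B(t)}\gamma=\alpha\Big(\frac1\eta+\frac\mu\gamma\Big).
\]
The last equality holds by Lemma~\ref{lem:t}, as $\mu=0$ when $t=1/2$. So the ratio of the costs again tends to $\alpha$.

In both cases, the matrix $\int(\bS(w)-\bS(p)/\gamma)\,d\nu_0$ is invariant under permutations of the classes, annihilates $\one$, and has positive trace. It is thus a positive multiple of $\mathbf I-\one\one^\top/K$, and $Q_{\nu_0}(b,0)$ is positive definite in $b$. Consequently, there are $c_0,C_0>0$, depending on $\eps$, such that
\begin{equation}\label{eq:Q0}
Q_{\nu_0}(b,W)\ge c_0\|b\|^2-C_0\|W\|^2 .
\end{equation}

(2.2) We now add distant points that determine the slopes at negligible cost. Let $\mathcal Z$ be the set of vectors in $\{-1,-2\}^{K-1}$ with at least one coordinate equal to $-1$. Let $\nu_1$ put mass $\delta e^M$ on each point $Mz$ with $z\in\mathcal Z$. For large $M$, these points lie outside the support of $\nu_0$. On them, we use LUS with the parameter $\gamma'=(1+\gamma)/2$. Since $1-p_K(Mz)\le(K-1)e^{-M}$, Eq.~\eqref{eq:ell} shows that the added cost is $O(\delta)$, uniformly in $M$.

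If $z_j=-1$, then $p_j(Mz)p_K(Mz)\ge e^{-M}/K^2$. By Eqs.~\eqref{eq:form} and \eqref{eq:pointwise},
\begin{align*}
Q_{\nu_1}(b,W)
&\ge\Big(\frac1{\gamma'}-\frac1\gamma\Big)\frac\delta{K^2}\sum_{j=1}^{K-1}\ \sum_{z\in\mathcal Z:\,z_j=-1}\big(b_j+M(Wz)_j\big)^2\\
&\ge\delta\big(c_1M^2\|W\|^2-C_1\|b\|^2\big),
\end{align*}
where $c_1,C_1>0$ depend only on $K$ and $\gamma$. The last step uses $(u+v)^2\ge v^2/2-u^2$ and the fact that, for each $j$, the vectors $z\in\mathcal Z$ with $z_j=-1$ span $\R^{K-1}$.

Choose $\eps$ so that LUS costs more than $R'$ times as much as our rule on $\nu_0$. Next choose $\delta<c_0/C_1$ so small that this remains true on $\nu_0+\nu_1$ for all large $M$. Finally, choose such an $M$ with $\delta c_1M^2>C_0$. By Eq.~\eqref{eq:Q0}, the form $Q_{\nu_0+\nu_1}$ is positive definite, so the rule is feasible. Since $\bS(w)\preceq\bS(p)$, the Fisher information is also nonsingular.
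\end{proof}

\subsection{Proof of Theorem \ref{thm:cut}}

\begin{proof}
(1) Let $G$ be the Gram matrix of optimal unit vectors in Eq.~\eqref{eq:sdp}. Then $\tr(G\mathbf L)=\Gamma$, and $\tr(G\bS(w))=|w|-w^\top Gw/|w|\le|w|$ for $w\ne0$. By Eq.~\eqref{eq:average}, every feasible rule has $\E|w|\ge\Gamma/\gamma$.

\medskip\noindent
(2) Let $\lambda$ attain the minimum in Eq.~\eqref{eq:sdp}. Then $\lambda_k\ge\mathbf L_{kk}>0$, so $\bS_-(\lambda)\succ0$. For all $\beta$ and $c$,
\[
\beta^\top\mathbf L\beta=(\beta-c\one)^\top\mathbf L(\beta-c\one)\le\sum_k\lambda_k(\beta_k-c)^2 .
\]
Minimizing over $c$ gives $\mathbf L\preceq\bS(\lambda)$.

Fix $\delta\in(0,1/3)$ and write $\tilde\x=(1,\x^\top)^\top$. We have $\tilde\x\tilde\x^\top\preceq(1+\delta)\diag(1,\x\x^\top/\delta)$ and $\E\|\x\|^2<\infty$. Hence, for a sufficiently large $\Lambda$,
\begin{equation}\label{eq:upper}
\I(1)=\E\big[\bS_-(p)\otimes\tilde\x\tilde\x^\top\big]\preceq(1+\delta)\,\bS_-(\lambda)\otimes\diag(1,\Lambda\mathbf I_d).
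\end{equation}

Let $\Phi$ be the convex set of bounded functions $\phi\ge0$ with bounded support and $\E\,\phi(\x)=1$. The smallest eigenvalue of $\E[\phi\,\x\x^\top]$ is unbounded over $\Phi$. Otherwise, the minimax theorem, applied on the compact convex set of matrices $H\succeq0$ with $\tr H=1$, would give such an $H$ with $\sup_{\phi\in\Phi}\E[\phi\,\x^\top H\x]<\infty$. Then $\x^\top H\x$ would be essentially bounded, contrary to the assumption.

Fix $\phi_0\in\Phi$, and let $\phi=(1-\delta)\phi_0+\delta\phi_1$ with $\phi_1\in\Phi$. We use $(b+v)^2\ge(1-\delta)b^2-v^2/\delta$ under $\phi_0$ and $(b+v)^2\ge v^2/2-b^2$ under $\phi_1$. This gives
\[
\E\,\phi\,(b+\bm\omega^\top\x)^2\ge(1-3\delta)b^2+\frac\delta2\,\E\,\phi_1(\bm\omega^\top\x)^2-\frac1\delta\,\E\,\phi_0(\bm\omega^\top\x)^2 .
\]
We can therefore choose $\phi_1$ so that $\E[\phi\,\tilde\x\tilde\x^\top]\succeq(1-3\delta)\diag(1,\Lambda\mathbf I_d)$. Set
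\[
w(\x)=\frac{1+\delta}{(1-3\delta)\gamma}\,\phi(\x)\,\lambda .
\]
The class probabilities are bounded below on the support of $\phi$. Thus $w\le p$ for all large $\gamma$, and $w$ defines an acceptance function. It is feasible by Eq.~\eqref{eq:upper} and the homogeneity of $\bS$. Its rate is $(1+\delta)\Gamma/((1-3\delta)\gamma)$. Letting $\gamma\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
We use the classical method of least favorable submodels \cite{vdv} to obtain an approximate version of the trace of Eq.~\eqref{eq:average}.

\medskip\noindent
(1) Note that $p$ depends only on $\x'$. Let $\bar a_n(\x,y)=n^{-1}\sum_i\E\,a_i(\x,y)$, where the expectation is over the earlier record under $\D$. Define
\[
w_k^{(n)}(\x')=p_k(\x')\,\E_{\bm\xi}\big[\bar a_n((\x',\bm\xi),k)\,\|\bm\xi\|^2/m\big]\in[0,p_k(\x')].
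\]
Pass to a subsequence along which $w^{(n)}$ converges weakly in $L^2$ to some $w$, so that $0\le w\le p$. Let $c(\x')=w/|w|$, with $c=p$ where $w=0$. For $k\le K$ and $l\le m$, put
\[
h_{kl}(\x,y)=\big(\mathbb I(y=k)-c_k(\x')\big)\xi_l .
\]
Then $\E\,h_{kl}=0$ and $|h_{kl}|\le|\xi_l|$. Tilting $\D$ by $e^{sh_{kl}}$ multiplies the odds of class $k$ against each other class by $e^{s\xi_l}$. The tilted distribution therefore follows the linear model, and its direction $\bm\vartheta_{kl}$ satisfies $\bm\vartheta_{kl}^\top\I(1)\bm\vartheta_{kl}=\E\,p_k(1-p_k)$.

Let $J^{(n)}_{kl}$ be the Kullback--Leibler divergence $\mathrm{KL}(P\,\|\,P')$, where $P$ and $P'$ are the laws of the final record under $\D$ and under this tilt with $s=n^{-1/2}$. Add to $\sqrt n(\hat\bT-\bT^0)$ an independent $\mathcal N(0,\gamma\mathcal V_{full}-\mathcal V)$ vector. The two limit laws are then $\mathcal N(0,\gamma\mathcal V_{full})$ and $\mathcal N(\bm\vartheta_{kl},\gamma\mathcal V_{full})$. By data processing and the weak lower semicontinuity of the divergence,
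\begin{equation}\label{eq:KLlow}
\liminf_n\ 2\sum_{k,l}J^{(n)}_{kl}\ \ge\ \sum_{k,l}\frac{\bm\vartheta_{kl}^\top\I(1)\bm\vartheta_{kl}}\gamma=\frac m\gamma\,\E\,T(p).
\end{equation}

\medskip\noindent
(2) Consider one step with acceptance function $a$, and let $\pi=\E\,a$. Write $h=h_{kl}$, $Z=d\D_{1/\sqrt n}/d\D$ and $\varphi(z)=z-1-\log z\ge0$. The divergence contributed by this step is
\[
j(a)=\E[a\,\varphi(Z)]+(1-\pi)\,\varphi\Big(\frac{\E[(1-a)Z]}{1-\pi}\Big).
\]
Here and below, terms with denominator $1-\pi$ are zero when $\pi=1$. By dominated convergence, $\sqrt n(Z-1)\to h$ and $n\varphi(Z)\to h^2/2$ in $L^1$. We claim that, uniformly in $a$,
\begin{equation}\label{eq:step}
2n\,j(a)\le\E[ah^2]+\frac{(\E[ah])^2}{1-\pi}+o(1).
\end{equation}
The first term of $j(a)$ is handled by the $L^1$ convergence. For the second term, fix $\delta>0$. If $1-\pi\ge\delta$, expand $\varphi$ at $1$ and use $\E[(1-a)h]=-\E[ah]$. If $1-\pi<\delta$, Jensen's inequality bounds $2n$ times this term by
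\[
\E[(1-a)\,2n\varphi(Z)]\le(\delta\,\E h^4)^{1/2}+o(1).
\]
Since $\delta$ is arbitrary, Eq.~\eqref{eq:step} follows.

The variables $\xi_1,\ldots,\xi_m$ are orthonormal. Bessel's inequality therefore gives
\[
\sum_{k,l}(\E[ah_{kl}])^2\le\E\big[a^2\|e_y-c\|^2\big]\le2\pi ,
\]
where $e_y$ is the $y$-th coordinate vector. The same argument with $1-a$ in place of $a$ gives the bound $2(1-\pi)$. Hence the middle terms on the right of Eq.~\eqref{eq:step} sum over $k$ and $l$ to at most $2\min(\pi,1-\pi)/(1-\pi)\le4\pi$. By the chain rule for the divergence,
\[
2\sum_{k,l}J^{(n)}_{kl}\le m\,\E\sum_kw_k^{(n)}\|e_k-c\|^2+4\,\E\,\bar a_n+o(1).
\]
We have $\sum_kw_k\|e_k-c\|^2=T(w)$ and $\E\,\bar a_n=\E\,n_{Sub}/n$. Passing to the limit and using Eq.~\eqref{eq:KLlow}, we obtain
\[
\E\,T(w)\ge\E\,T(p)/\gamma-4\rho/m .
\]
Lemma~\ref{lem:key} and the bound $\kappa r^2\le2/\eta$ now give
\begin{equation}\label{eq:almost}
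\E|w|+\frac{8\rho}{\eta m}\ge\alpha\rl .
\end{equation}

\medskip\noindent
(3) It remains to bound $\E|w|=\lim_n\E[\bar a_n\|\bm\xi\|^2]/m$. Let $0\le a\le1$ with $\E\,a=\rho'$, and let $X=\|\bm\xi\|^2-m$. For $0<s<1/2$, we have $\log\E\,e^{sX}\le ms^2/(1-2s)$ \cite{lm}. Jensen's inequality under the density $a/\rho'$ gives $\exp(s\,\E[aX]/\rho')\le\E\,e^{sX}/\rho'$. Therefore
\[
\frac{\E[aX]}{\rho'}\le\inf_{0<s<1/2}\Big(\frac{\log(1/\rho')}s+\frac{ms}{1-2s}\Big)=2\sqrt{m\log(1/\rho')}+2\log(1/\rho').
\]
If $\rho<\rho'\le1$, then for large $n$ the function $\bar a_n$ is dominated by such an $a$. Letting $\rho'\downarrow\rho$, we find
\[
\E|w|\le\rho\Big(1+2\sqrt{\log(1/\rho)/m}+2\log(1/\rho)/m\Big).
\]
This bound is trivial for $\rho=1$. Together with Eq.~\eqref{eq:almost}, it proves the theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sym}}

\begin{proof}
By Theorem~\ref{thm:cut}, the inner limit is $4\E\,q(1-q)/\Gamma$, and by Theorem~\ref{thm:ratio} it is at most $2/\kappa$. By symmetry, $\mathbf L=\frac{\E T(p)}{K-1}(\mathbf I-\one\one^\top/K)$, so $\Gamma\le\kappa\,\E\,T(p)$. It therefore suffices to show that
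\[
\E[T(p)-2q(1-q)]=o(\E\,T(p))\quad\text{as }\sigma\to\infty .
\]
The left side is zero for $K=2$, so let $K\ge3$ and $U=\sum_{i<j<k}p_ip_jp_k$. Order the coordinates as $p_{(1)}\ge\cdots\ge p_{(K)}$. If $p_{(1)}\ge1/2$, then
\[
T(p)-2q(1-q)=2\sum_{2\le j<k}p_{(j)}p_{(k)}\le4U .
\]
Otherwise $p_{(1)}p_{(2)}\ge1/(2K^2)$, and $T(p)-1/2\le2\sum_{k\ge3}p_{(k)}\le4K^2U$.

Next, $p_1p_2p_3\le\psi(\sigma(x_1-x_3),\sigma(x_2-x_3))$, where $\psi(u,v)=e^{u+v}/(1+e^u+e^v)^3$ is integrable on $\R^2$. Hence $\E\,U=O(\sigma^{-2})$. On the other hand, with probability at least of order $1/\sigma$, the two largest coordinates of $\x$ differ by at most $1/\sigma$. On this event $T(p)\ge2/(eK^2)$. So $\E\,T(p)$ is at least of order $1/\sigma$, which proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}

\begin{proof}
Below, $c$ and $C$ denote positive absolute constants, and $\eta$ is sufficiently small. The log-odds $s=\Delta x_1$ has density
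\[
N\cosh(s/2)\,e^{-s^2/(2\Delta^2)},\qquad N=\frac{e^{-\Delta^2/8}}{\sqrt{2\pi}\,\Delta}.
\]
The coordinates $x_2,\ldots,x_d$ are standard normal and independent of $(s,y)$.

Use the rule described after the proposition, with a threshold $\tau\ge1$. The scalar $\iota(s)=\bS_-(w)=w_1w_2/|w|$ is even in $s$. In the features $(1,s,x_2,\ldots,x_d)$, the information matrix is therefore diagonal, and each diagonal entry is $\E\,\iota(s)$ or $\E\,s^2\iota(s)$. The same holds for the full data, where each diagonal entry is at least $cN$ because $\Delta\ge1$.

No information is lost when $|s|\le\tau$. When $|s|>\tau$, put $\eps=1/(1+e^{|s|})$. The two coordinates of $w$ are then $\eps$ and $\eps e^\tau$, so
\[
\eps(1-\eps)-\iota(s)\le\eps-\frac\eps{1+e^{-\tau}}\le e^{-|s|-\tau}.
\]
Each diagonal entry thus decreases by at most
\[
2N\int_\tau^\infty s^2e^{-s/2-\tau}\,ds\le CN\tau^2e^{-3\tau/2}.
\]
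Define $\tau$ by $e^{3\tau/2}=C'\eta^{-1}\log^2(1/\eta)$, where $C'$ is a large absolute constant. Then $1\le\tau\le\log(1/\eta)$ for small $\eta$, and each entry loses at most a fraction $\eta$ of its value. Hence the rule is feasible. Since $|w|\le\min(1,2e^{\tau-|s|})$, we get
\[
\ro\le CNe^{\tau/2}\le CN\eta^{-1/3}\big(\log(1/\eta)\big)^{2/3}.
\]

Finally, suppose that $\log(1/\eta)-1\le s\le\log(1/\eta)$. Then $\eps(p)\ge\eta/2$, so $\ell(\eps(p))\ge\ell(\eta/2)\ge1/3$. On this interval the density is at least $cN\eta^{-1/2}$, because $\Delta\ge\log(1/\eta)$. Hence $\rl\ge cN\eta^{-1/2}$, and the result follows by dividing the two bounds.
\end{proof}

\end{document}
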